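# Efficient lossy compression arbitrarily close to the Shannon bound with weighted non-monotonic committee trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression of biased Boolean messages by treelike committee machines with non-monotonic hidden units is studied from the side of the encoder. The output unit is allowed a threshold, either the votes or the block sizes may be unequal, and the inputs may carry fixed gains. Each kind of hidden unit is assigned an explicit efficiency $\eta\le1$, independent of the source. With a large but fixed number of hidden units, every rate above $R(D)/\eta$ is proved to be reached by a randomized message passing encoder in quadratic time. The usual non-monotonic unit, with threshold $k=1$ and equal gains, has $\eta>0.86$. A family of Boolean, mirror symmetric units with geometric gains has $\eta\to1$, so that the Shannon bound is approached arbitrarily closely. With two further hidden units, such networks store $(1-\epsilon)N$ random labels without error in $N$ binary couplings, in polynomial time, for any fixed $\epsilon>0$.

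## I. INTRODUCTION

Statistical mechanics has suggested several lossy compression schemes whose decoder is a densely connected neural network. Hosaka, Kabashima and Nishimori used a non-monotonic perceptron [1], and Mimura and Okada used treelike multilayer perceptrons [2]. Cousseau, Mimura, Omori and Okada combined the two ideas, and found by the replica method that the resulting codes saturate the Shannon bound [3]. These results assume an exhaustive search for the codeword. It was hoped in [3] that additional hidden units would ease this search, but belief propagation later showed strong limitations on these networks [4].

In [3] the transfer function is tuned for the exhaustive encoder. This paper asks whether it can be tuned for a fast one. How does the shape of the hidden unit affect the rate reachable in polynomial time, and can some shape bring this rate to the Shannon bound?

Efficient optimal codes of other kinds exist, such as polar codes [5] and sparse regression codes with a growing number of sections [6]. For perceptrons, recent work points to a computational gap. Incremental message passing, introduced for spin glasses [7], was extended to spherical perceptrons in [8]. Huang, Sellke and Sun characterized what Lipschitz algorithms achieve on a single spherical or Ising perceptron with a given activation [9]. Zhang and Sun showed that the ordinary Ising perceptron can be trained in polynomial time up to $0.7624$ patterns per coupling, and that Lipschitz algorithms fail at $0.7625$ [10]. Its capacity is $0.833$ [11], and the counting bound is $1$. To our knowledge, no perceptron code with a bounded number of units was known to approach the Shannon bound with a polynomial-time encoder.

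We show that weighted committee trees do so. The rate reached by our encoder is the Shannon rate divided by the squared overlap of two densities on $[0,1]$. One depends only on the transfer function and the other only on the input gains. We construct Boolean hidden units for which the two nearly coincide. The results are asymptotic: the network depends on the desired gap, and its size is not estimated.

Several tools are borrowed. Each hidden unit is trained by incremental message passing [7–9]. The units are coordinated by a Föllmer drift [12], which also appears in online algorithms for the perceptron [13]. The matching of two curves resembles the design of fountain codes [14], and geometric amplitudes are familiar from [6]. Square wave perceptrons of a single frequency were studied in [15]. The efficiency formula, the matched hidden unit and the resulting coding theorems are the contributions of this paper.

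Section II recalls the compression problem and Section III defines the decoders. Section IV states the main results and evaluates three kinds of hidden unit. Section V treats the lossless case, and Section VI concludes. The encoder is analyzed in the Appendices.

## II. LOSSY COMPRESSION

The message $\boldsymbol y\in\{-1,1\}^M$ has independent components with $\Pr[y^\mu=1]=p\in(0,1)$. An encoder maps it to a codeword $\boldsymbol s\in\{-1,1\}^N$, and a decoder maps $\boldsymbol s$ to $\hat{\boldsymbol y}\in\{-1,1\}^M$. We let $M\to\infty$ with $N/M\to R$. The distortion is the fraction of positions where $\hat y^\mu\ne y^\mu$.

For $0\le D<\min(p,1-p)$, no scheme reaches distortion $D$ at a rate below
$$R(D)=H_2(p)-H_2(D),\tag{1}$$
where $H_2$ is the binary entropy in bits [16].

Throughout, $Z$ is a standard Gaussian variable, $\phi$ is its density and $H(x)=\Pr[Z>x]$. The letter $B$ denotes a standard Brownian motion, and $\mathrm{He}_j$ are the Hermite polynomials, with $E\,\mathrm{He}_j(Z)^2=j!$. Running times count real arithmetic operations and evaluations of fixed functions.

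## III. COMPRESSION USING WEIGHTED NON-MONOTONIC COMMITTEE TREES

A hidden unit is specified by a pair $(g,a)$. The transfer function $g$ is a nonconstant step function with finitely many jumps. The gain profile $a:[0,1]\to(0,\infty)$ is continuous, with $\int_0^1a^2=1$.

The codeword is split into $K$ blocks of lengths $n_l$, where $n_l/M\to\rho_l>0$ and $\sum_l\rho_l=R$. The decoder is
$$\hat y^\mu=\operatorname{sgn}\Big(\sum_{l=1}^Kc_l\,g(u_l^\mu)-\theta\Big),\qquad
u_l^\mu=\frac1{\sqrt{n_l}}\sum_{i=1}^{n_l}a(i/n_l)\,s_{li}\,x_{li}^\mu .\tag{2}$$
The $x_{li}^\mu$ are independent uniform signs, known to both encoder and decoder. The number $K$, the votes $c_l>0$ and the threshold $\theta$ do not depend on $M$.

The committee tree with non-monotonic hidden units of [3] has equal blocks, equal votes, $\theta=0$, $a\equiv1$ and $g=f_k$. Here $f_k(u)=1$ for $|u|\le k$, and $f_k(u)=-1$ otherwise. We consider three kinds of hidden unit.

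**(I) Window unit.** We take $g=f_1$ and $a\equiv1$.

**(II) Soliton unit.** We take $a\equiv1$, and a real-valued step function $g$ sufficiently close in $L^2(\phi)$ to
$$g_*=\sum_{j\ge2}\frac{1}{\sqrt{j(j-1)}}\,\frac{\mathrm{He}_j}{\sqrt{j!}}.\tag{3}$$
The squared coefficients form Luby's ideal soliton distribution [14].

**(III) Chirped unit.** For a parameter $L\ge1$, we take
$$g_L(u)=\operatorname{sgn}\cos\!\big(e^{L[1/2-H(|u|)]}\big),\qquad
a_L(x)^2=\frac{L\,e^{-Lx}}{1-e^{-L}}.\tag{4}$$
The function $g_L$ is Boolean and mirror symmetric. For $1\le L\le3$ it equals $f_k$ for some $k$. For large $L$ it is a square wave whose local frequency runs through many scales.

## IV. ANALYTICAL EVALUATION

We attach one density to $g$ and one to $a$. Let $\bar g=(g-Eg(Z))/\sqrt{\operatorname{Var}g(Z)}$, and expand it as $\bar g=\sum_{j\ge1}\hat g_j\mathrm{He}_j/\sqrt{j!}$. The correlation between the outputs of a hidden unit at overlap $q$ is $\xi(q)=\sum_j\hat g_j^2q^j$. We define
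$$P(q)=(1-q)\,\xi''(q).\tag{5}$$
Termwise integration gives $\int_0^1P=1-\hat g_1^2$. In particular, mirror symmetry makes $P$ a probability density. With $h(q,x)=E\,\bar g(x+\sqrt{1-q}\,Z)$, the same expansion gives
$$\xi'(q)=E[\partial_xh(q,B_q)^2],\qquad \xi''(q)=E[\partial_x^2h(q,B_q)^2].\tag{6}$$

Next, put
$$m_1(r)=e^{-r/2}E\operatorname{sech}(\sqrt r\,Z),\qquad m(r)=\int_0^1a(x)^2\,m_1\big(a(x)^2r\big)\,dx.\tag{7}$$
The function $m_1$ is the minimum mean square error of a spin in Gaussian noise [17]. The heat equation gives
$$-m_1'(r)=e^{-r/2}E\operatorname{sech}^3(\sqrt r\,Z)>0.$$
Integrating the Gaussian kernel over $r$ gives
$$\int_0^\infty m\,dr=\int_0^\infty m_1\,dr=\int_{-\infty}^{\infty} e^{-|x|}\operatorname{sech}x\,dx=2\ln2 .$$
Thus $m$ decreases from $1$ to $0$. Defining $r(q)$ by $m(r(q))=1-q$, we obtain a probability density
$$Q(q)=\frac{(1-q)\,r'(q)}{2\ln2}.\tag{8}$$

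The *efficiency* of the hidden unit is
$$\eta(g,a)=\Big(\int_0^1\sqrt{P(q)Q(q)}\,dq\Big)^2\in(0,1].\tag{9}$$

**Theorem 1.** *Fix $p$, a distortion $0<D<\min(p,1-p)$, a hidden unit $(g,a)$ and a rate*
$$R>R(D)/\eta(g,a).$$
*For every sufficiently large $K$ there are a decoder (2) of rate $R$ and a randomized encoder, using $O(MN)$ operations, whose distortion is at most $D$ with probability tending to one. One may require either that all $\rho_l$ be equal or that all $c_l$ be equal.*

**Theorem 2.** *The window unit has $\eta>0.86$. The soliton unit has $\eta>0.97$. The chirped units satisfy $\eta(g_L,a_L)\to1$ as $L\to\infty$.*

Together these show that **every rate above the Shannon bound is reached in quadratic time by a weighted committee tree with a fixed number of chirped units.**

The idea of Theorem 1 is as follows. The encoder trains the hidden units one after another. Given weights $w^\mu$ of mean square at most one, a unit with $\rho M$ couplings can bias its normalized output on pattern $\mu$ by nearly $\sqrt{2\eta\rho\ln2}\;w^\mu$ (Appendix A). The running vote then behaves as a Brownian motion with a drift chosen by the encoder. The drift that produces Shannon's test channel has mean square cost $2R(D)\ln2$, while the units together supply $2\eta R\ln2$ (Appendix B).

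The rest of this section proves Theorem 2.

### A. Efficiency of the window unit

For $a\equiv1$ we have
$$\chi(q)\equiv2\ln2\;Q(q)=\frac{E\operatorname{sech}(\sqrt{r(q)}Z)}{E\operatorname{sech}^3(\sqrt{r(q)}Z)}\in[1,2].$$
For the upper bound, note that $\operatorname{sech}^2x$ and a centered Gaussian density both decrease in $|x|$. They are therefore positively correlated under the density $\pi^{-1}\operatorname{sech}x$, under which $\operatorname{sech}^2x$ has mean $1/2$.

By concavity, $\sqrt\chi\ge1+(\sqrt2-1)(\chi-1)$. Since $\int_0^1\chi=2\ln2$ and $(\sqrt2-1)(2\ln2-1)>0.16$, every unit with equal gains satisfies
$$\sqrt{2\eta\ln2}\ \ge\ \int_0^1\sqrt P\,dq+0.16\,\inf_q\sqrt P.\tag{10}$$

Now let $g=f_1$, whose variance is $V=1-[1-4H(1)]^2<0.8666$. For even $j\ge2$ we have $E[f_1(Z)\mathrm{He}_j(Z)]=-4\phi(1)\mathrm{He}_{j-1}(1)$. Keeping the terms $j=2,4,6$ gives
$$\xi''(q)\ge\frac8{\pi eV}\Big(1+2q^2+\frac32q^4\Big),\qquad\text{so}\qquad
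\sqrt{P(q)}\ge1.039\,(1+q^2)\sqrt{1-q}.\tag{11}$$

For a bound near $q=1$, we differentiate the bivariate Gaussian integral that defines $\xi$:
$$\xi'(q)=\frac4{\pi V}\,\frac{e^{-1/(1+q)}-e^{-1/(1-q)}}{\sqrt{1-q^2}}.$$
The function $e^{-1/(1-q)}/\sqrt{1-q^2}$ is decreasing, so its contribution to $\xi''$ is positive. Dropping it leaves
$$P(q)\ge\frac4{\pi V\sqrt{1-q}}\cdot\frac{(1+q^2)\,e^{-1/(1+q)}}{(1+q)^{5/2}}.$$
The derivative of the last fraction has the sign of $(1-q)(q^2-4q-3)\le0$. Evaluating this fraction at $q=1$ gives
$$\sqrt{P(q)}\ge0.561\,(1-q)^{-1/4}.\tag{12}$$

We use (11) on $[0,3/4]$, where its right side decreases, and (12) on $[3/4,1)$. This yields $\int_0^1\sqrt P\ge0.7014+0.2644$ and $\inf\sqrt P\ge0.79$. By (10),
$$\eta\ge\frac{1.0922^2}{2\ln2}>0.86.$$

### B. Efficiency of the soliton unit

Definition (9) makes sense for any nonconstant $g\in L^2(\phi)$. For $g_*$ we have $\xi''(q)=1/(1-q)$, so $P\equiv1$. Then (10) gives $\eta\ge1.16^2/(2\ln2)>0.9706$.

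For each $q$, the quantity $\sqrt{P(q)}$ is a seminorm of $\bar g$, and the integral of its square is at most $\|\bar g\|_{L^2(\phi)}^2$. The Cauchy–Schwarz inequality therefore gives
$$\big|\sqrt{\eta(g,a)}-\sqrt{\eta(g_*,a)}\big|\le\|\bar g-g_*\|_{L^2(\phi)}.$$
Step functions are dense in $L^2(\phi)$, and those close enough to $g_*$ have $\eta>0.97$.

### C. Efficiency of the chirped unit

Substituting $v=1-q=e^{-L\lambda}$ in (9) gives
$$\sqrt\eta\ge\int_0^1\sqrt{LvP(q)\cdot LvQ(q)}\;d\lambda .$$
By Fatou's lemma, it suffices to show that for each fixed $\lambda\in(0,1)$,
$$\liminf_{L\to\infty}LvQ(q)\ge1,\qquad\liminf_{L\to\infty}LvP(q)\ge1.\tag{13}$$

*The gains.* Let $C_L=L/(1-e^{-L})$. A change of variable in (7) gives
$$m(r)=\frac1{Lr}\int_{C_Lre^{-L}}^{C_Lr}m_1(t)\,dt,\qquad
|m'(r)|\le\frac1{Lr^2}\int_0^\infty t\,|m_1'(t)|\,dt=\frac{2\ln2}{Lr^2}.$$
The first formula and the monotonicity of $m$ show that $e^{L\lambda/2}\le r(q)\le e^{L\lambda}$ for large $L$. At $r=r(q)$ the limits of integration thus tend to $0$ and $\infty$. Hence
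$$LvQ(q)=\frac{L\,m(r)^2}{2\ln2\,|m'(r)|}\ge\Big(\frac1{2\ln2}\int_{C_Lre^{-L}}^{C_Lr}m_1\Big)^2\longrightarrow1.$$

*The transfer function.* The variance of $g_L$ is at most one. By (6) and Gaussian integration by parts,
$$LvP(q)\ge L\,E[\Psi_L(B_q)^2],\qquad\Psi_L(u)=E\big[(Z^2-1)\,g_L(u+\sqrt v\,Z)\big].\tag{14}$$

We compare $\Psi_L$ with its analogue for a pure square wave,
$$\Psi(\vartheta,\omega)=E[(Z^2-1)\operatorname{sgn}\cos(\vartheta+\omega Z)].$$
Write $\operatorname{sgn}\cos\vartheta=\sqrt2\sum_{j\ge1}b_j\cos j\vartheta$, with $\sum_jb_j^2=1$. The average of $\Psi^2$ over a period in $\vartheta$ is
$$\kappa(\omega^2)=\sum_jb_j^2\,(j^2\omega^2)^2e^{-j^2\omega^2},\qquad\text{and}\qquad\int_{-\infty}^\infty\kappa(e^\sigma)\,d\sigma=1.\tag{15}$$

For $u>0$, let $\vartheta(u)=e^{L[1/2-H(u)]}$ and $\omega(u)=\sqrt v\,\vartheta'(u)$. Then
$$\sigma(u)\equiv\ln\omega(u)^2=L[1-2H(u)-\lambda]+2\ln[L\phi(u)],\qquad\sigma'(u)=2L\phi(u)-2u.$$
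Define $u_\lambda>0$ by $1-2H(u_\lambda)=\lambda$, and fix $\Lambda>0$. For large $L$ there is an interval $I$, shrinking to $u_\lambda$, on which $\sigma$ increases from $-\Lambda$ to $\Lambda$. On it, $\sigma'=2L\phi(u_\lambda)(1+o(1))$.

Over a distance $O(\sqrt v)$ from a point of $I$, the frequency $\omega$ changes by a factor $1+O(L\sqrt v)=1+o(1)$. Consequently
$$\vartheta(u+\sqrt v\,t)=\vartheta(u)+\omega(u)t+o(1),$$
uniformly for $u\in I$ and bounded $t$. Since $e^{-\Lambda}\le\omega^2\le e^\Lambda$, the phase $\vartheta+\omega Z$ lies within $o(1)$ of a zero of the cosine with probability $o(1)$. It follows that $\Psi_L(u)=\Psi(\vartheta(u),\omega(u))+o(1)$ uniformly on $I$.

Cut $I$ into pieces on which $\vartheta$ grows by $2\pi$, and one leftover piece. Each has length $O(\sqrt v)=o(1/L)$, so $\omega$ is asymptotically constant on it. Averaging over each full piece gives
$$L\int_I\Psi_L(u)^2\,du\longrightarrow\frac1{2\phi(u_\lambda)}\int_{-\Lambda}^\Lambda\kappa(e^\sigma)\,d\sigma .$$
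The density of $B_q$ tends to $\phi(u_\lambda)$ on $I$, and the mirror image $-I$ contributes equally to (14). Letting $\Lambda\to\infty$ and using (15) proves (13). This completes the proof of Theorem 2. ∎

## V. LOSSLESS COMPRESSION AND STORAGE CAPACITY

At $D=0$, encoding is the problem of storing $M$ labels in $N$ binary couplings. Theorem 1 leaves a small fraction of errors, which two more hidden units can remove.

**Theorem 3.** *Fix $p$, a hidden unit $(g,a)$ and $R>H_2(p)/\eta(g,a)$. There is a decoder of total rate $R$ for which a randomized polynomial-time encoder achieves $\hat{\boldsymbol y}=\boldsymbol y$ with probability tending to one. It is a tree (2) with two additional units $f_k$. These have equal gains, their own block size, and votes of opposite signs.*

*Proof.* Choose $\rho\in(0,1)$ with $R-2\rho>H_2(p)/\eta$. Lemma 2 in Appendix C gives constants $k$ and $\delta>0$ such that a unit $f_k$ with $\rho M$ couplings can be trained to output $-1$ exactly on a prescribed set of at most $\delta M$ patterns.

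Apply Theorem 1 at rate $R-2\rho$ with $0<D<\min(\delta,p,1-p)$. Let $\mathcal E_\pm$ be the set of errors at which $y^\mu=\pm1$. These sets are independent of the inputs of the two additional units. Train those units so that $f_k(u_\pm^\mu)=-1$ exactly on $\mathcal E_\pm$, and add $c\,[f_k(u_-^\mu)-f_k(u_+^\mu)]$ to the vote. This term equals $\pm2c$ on $\mathcal E_\pm$ and vanishes elsewhere. The original vote is bounded, so a large constant $c$ corrects every error. ∎

For $p=1/2$, Theorem 3 says that any load $M/N<\eta$ can be stored in polynomial time by a suitable tree. Window units already reach $0.86$, which exceeds the capacity of the ordinary Ising perceptron under exhaustive search. Chirped units reach every load below the counting bound $1$.

## VI. CONCLUSION AND DISCUSSION

The shape of a non-monotonic hidden unit enters our encoder's rate through a single number $\eta$, the same for every bias and distortion. Tuning the transfer function together with the input gains makes the gap to the Shannon bound arbitrarily small, in both lossy compression and exact storage.

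This supports the expectation of [3] that many hidden units help the encoder, although the $2^K$ equivalent codewords play no part in the proof. The units help because each works at a low rate and can respond to the errors of its predecessors. Mirror symmetry enters the efficiency formula by forcing $\hat g_1=0$, so that $P$ has full mass.

No hardness result is proved here, and $R(D)/\eta$ need not be the best efficient rate for a given unit. Theorem 1 does not cover equal votes and equal blocks imposed together. It remains open whether the Shannon bound can be approached with equal gains, and how large $K$ must be for a given gap.

## APPENDIX A: MESSAGE PASSING FOR ONE HIDDEN UNIT

Let $X$ be an $M\times n$ matrix of independent uniform signs, with $n/M\to\rho>0$. We use the following state evolution theorem. It is Theorem 2.4 of [18], applied to a symmetric sign matrix that has $X$ as an off-diagonal block.

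**State evolution.** Let every row and every column carry finitely many side variables, independent of $X$, each bounded or Gaussian. Assume that their empirical laws converge almost surely, with all moments. Let $f_t$ be a function of the row variables and of $G_1,\dots,G_{t-1}$. Let $V_t$ be a function of the column variables and of $Z_1,\dots,Z_t$. Assume these functions are bounded, continuous, and Lipschitz in the $G$'s and $Z$'s. Applying them componentwise, iterate
$$\boldsymbol Z_t=\frac{X^{\mathsf T}\boldsymbol f_t}{\sqrt M}-\frac1{\sqrt\rho}\sum_{j<t}E[\partial_jf_t]\,\boldsymbol V_j,\qquad
\boldsymbol G_t=\frac{X\boldsymbol V_t}{\sqrt n}-\sqrt\rho\sum_{j\le t}E[\partial_jV_t]\,\boldsymbol f_j.\tag{A1}$$
The expectations refer to centered Gaussian sequences, independent of the side variables, with
$$E[Z_sZ_t]=E[f_sf_t],\qquad E[G_sG_t]=E[V_sV_t].$$
If these covariance matrices are nonsingular, then for any fixed number of steps the joint empirical laws of the rows and of the columns converge almost surely to these laws, in Wasserstein-2 distance.

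**Lemma 1.** *Fix $(g,a)$ and $0<A_0<\sqrt{2\eta\ln2}$. There are constants $A>A_0$ and $C$ such that the following holds for every $\rho>0$.*

*Let the rows carry bounded variables $\Omega^\mu$, independent of $X$, whose empirical law converges almost surely to that of $\Omega$. Let $w=w(\Omega)$ be bounded and continuous, with $Ew^2\le1$. Then a randomized algorithm with $O(Mn)$ operations finds $\boldsymbol s\in\{-1,1\}^n$ such that the empirical law of $(\Omega^\mu,\bar g(u^\mu))$ converges almost surely to that of a pair $(\Omega,\Gamma)$ with*
$$\big|E[\Gamma\,|\,\Omega]-A\sqrt\rho\,w\big|\le C\rho\,(1+w^2),\qquad
\big|E[\Gamma^2\,|\,\Omega]-1\big|\le C\sqrt\rho\,(1+|w|).\tag{A2}$$

*Proof.* Fix $q_*<1$ and an integer $T$. Put $\delta=q_*/T$, $q_t=t\delta$ and $r_t=r(q_t)$. Nothing in steps 1–3 depends on $\rho$ or $w$.

**1. Row functions.** Let $G_1,\dots,G_T$ be independent standard Gaussians, and set
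$$h'_t=\partial_xh\Big(q_t,\sqrt\delta\sum_{j\le t}G_j\Big).$$
This is a martingale, with second moment $\xi'(q_t)$ by (6). The function $\xi'$ is strictly increasing because $g$ is not affine. Choose the constant $F_1=\pm1$ so that $F_1h'_0\ge0$, and put
$$F_{t+1}=\frac{h'_t-h'_{t-1}}{\sqrt{\xi'(q_t)-\xi'(q_{t-1})}},\qquad1\le t\le T.$$
The $F_t$ are orthonormal, bounded and Lipschitz. Each $F_t$ depends only on $G_1,\dots,G_{t-1}$.

**2. Ideal column functions.** Here $a$ denotes the gain of a uniformly chosen column. With an independent Brownian motion $W$, consider the stochastic localization process [19]
$$dY_r=a\tanh(aY_r)\,dr+dW_r,\qquad Y_0=0,\qquad S_r=a\tanh(aY_r).$$
Itô's formula gives $dS_r=(a^2-S_r^2)\,dW_r$. By Girsanov's theorem, given $a$, the variable $Y_r$ has density $e^{-a^2r/2}\cosh(ay)$ relative to the law of $W_r$. Hence $E[a^2-S_r^2]=m(r)$. So $S_r$ is a bounded martingale with $ES_{r_t}^2=q_t$, and its limit satisfies $S_\infty=\pm a$.

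Define
$$Z_t=\frac{W_{r_t}-W_{r_{t-1}}}{\sqrt{r_t-r_{t-1}}},\qquad V_t^\circ=\frac{S_{r_t}-S_{r_{t-1}}}{\sqrt\delta}.$$
The $V_t^\circ$ are orthonormal. The Itô isometry gives
$$\alpha_t^\circ\equiv E[S_\infty V_t^\circ]=\sqrt\delta,\qquad
\beta_t^\circ\equiv E[S_\infty Z_t]=\frac{\int_{r_{t-1}}^{r_t}m\,dr}{\sqrt{r_t-r_{t-1}}}\ge(1-q_t)\sqrt{r_t-r_{t-1}}.$$

For $\alpha,\beta\in\mathbb R^T$ with $|\alpha|<1$, define the continuous function
$$A(\alpha,\beta)=E\Big[\partial_xh\Big(|\alpha|^2,\sum_{t\le T}\alpha_tG_t\Big)\sum_{t\le T}\beta_tF_t\Big].$$
At $\alpha=\alpha^\circ$ the first factor is $h'_T$. The martingale property therefore gives
$$A(\alpha^\circ,\beta^\circ)\ge\sum_{t=2}^T(1-q_t)\sqrt{(r_t-r_{t-1})\,[\xi'(q_{t-1})-\xi'(q_{t-2})]}.$$
Both $r'$ and $\xi''$ are continuous on $[0,q_*]$. As $T\to\infty$ and then $q_*\to1$, the sum tends to
$$\int_0^1(1-q)\sqrt{r'(q)\xi''(q)}\,dq=\sqrt{2\eta\ln2}.$$
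Fix $q_*$ and $T$ with $A(\alpha^\circ,\beta^\circ)>A_0$.

**3. Lipschitz column functions.** The bridges of $W$ between the times $r_t$, and its increments after $r_T$, are independent of $Z_1,\dots,Z_T$. They are generated by countably many independent Gaussians, which we call seeds. Each $V_t^\circ$ is a function of $a$, of $Z_1,\dots,Z_t$ and of the seeds.

Approximate each $V_t^\circ$ in $L^2$ by a bounded Lipschitz function of $a$, of $Z_1,\dots,Z_t$ and of finitely many seeds. Apply the Gram–Schmidt procedure in increasing order of $t$. This produces exactly orthonormal functions $V_t$ of the same kind, as close as desired to $V_t^\circ$.

Likewise, approximate the sign $S_\infty/a$ by a bounded Lipschitz function $\psi$ of $a$, of $Z_1,\dots,Z_T$ and of finitely many seeds. After adding a small constant, $\Pr[\psi=0]=0$. The variable $S=a\operatorname{sgn}\psi$ is close to $S_\infty$ in $L^2$, because $|\operatorname{sgn}\psi-S_\infty/a|\le2|\psi-S_\infty/a|$.

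Put $\alpha_t=E[SV_t]$ and $\beta_t=E[SZ_t]$. For sufficiently good approximations, $|\alpha|<1$ and $A\equiv A(\alpha,\beta)>A_0$.

**4. The algorithm.** Draw independent seeds for each column and an independent uniform sign $\varepsilon$ for each row. Put $\tilde w=w+\varepsilon\sqrt{1-Ew^2}$, so that $E\tilde w^2=1$ and $E[\tilde w\,|\,\Omega]=w$. Run (A1) for $T$ steps with $f_t=\tilde wF_t$ and the functions $V_t$. Output $s_i=\operatorname{sgn}\psi_i$.

By induction on $t$, orthonormality makes both covariance matrices equal to the identity. Thus the $G_t$ and $Z_t$ have the laws assumed above.

To find the law of the fields $u^\mu$, perform one more step in the analysis, with
$$V_{T+1}=a\max\{-1,\min\{1,\psi/\epsilon\}\}.$$
For small $\epsilon$ the covariance remains nonsingular, since $|\alpha|<1=ES^2$. Gaussian integration by parts in (A1) gives
$$\frac{X\boldsymbol V_{T+1}}{\sqrt n}=\boldsymbol G_{T+1}+\sqrt\rho\sum_{t\le T}E[V_{T+1}Z_t]\,\boldsymbol f_t .$$
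The limiting mean square difference between $\boldsymbol V_{T+1}$ and the vector $(a(i/n)s_i)_i$ is at most $\max a^2\cdot\Pr[|\psi|\le\epsilon]$. Moreover, $\|X\|/\sqrt M$ is almost surely bounded. Letting $\epsilon\to0$ after $M\to\infty$, we find that the fields converge, jointly with the row variables, to
$$U=\sum_{t\le T}\alpha_tG_t+\sqrt{1-|\alpha|^2}\;G'+\sqrt\rho\,\tilde w\sum_{t\le T}\beta_tF_t.\tag{A3}$$
Here $G'$ is a further independent standard Gaussian. Since $U$ has no atoms, the convergence passes to $\Gamma=\bar g(U)$.

**5. The moments.** Replace $\sqrt\rho\,\tilde w$ in (A3) by a real number $x$, and let $\gamma_j(x)=E\,\bar g(U)^j$ for $j=1,2$. The average over $G'$ smooths $\bar g^j$, and $\sum_t\beta_tF_t$ is bounded. Hence $\gamma_1$ and $\gamma_2$ have bounded first and second derivatives.

At $x=0$ the variable $U$ is standard Gaussian. So $\gamma_1(0)=0$ and $\gamma_2(0)=1$, while $\gamma_1'(0)=A(\alpha,\beta)=A$. Taylor's formula at $x=\sqrt\rho\,\tilde w$, averaged over $\varepsilon$, gives (A2). ∎

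## APPENDIX B: PROOF OF THEOREM 1

Choose $0<D'<D$ with $\eta R>R(D')$. Take $A$ from Lemma 1 with $A^2R>2R(D')\ln2$.

**1. The target process.** Define $\theta_0$ by $H(\theta_0)=(p-D')/(1-2D')$. Let $\zeta$ be a Brownian motion, and obtain $y$ by flipping $\operatorname{sgn}(\zeta_1-\theta_0)$ independently with probability $D'$. Then $\Pr[y=1]=p$. The probability of $y$ given $\zeta_t=z$ is
$$\Pi_y(t,z)=D'+(1-2D')\,H\Big(\frac{y(\theta_0-z)}{\sqrt{1-t}}\Big).$$
Conditioned on $y$, the process $\zeta$ has the Föllmer drift $b_y=\partial_z\ln\Pi_y$.

Fix $\tau<1$ so close to $1$ that
$$\Pr[y(\zeta_\tau-\theta_0)\le0]<D.\tag{B1}$$
On $[0,\tau]\times\mathbb R$ we have $\Pi_y\ge D'$, and all derivatives of $\Pi_y$ are bounded. The function $J(t)=E\,b_y(t,\zeta_t)^2$ is continuous and positive on $[0,\tau]$.

Since $\Pi_y$ solves the backward heat equation, Itô's formula shows that $\ln\Pi_y(t,\zeta_t)$ has drift $b_y^2/2$ given $y$. Therefore
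$$I_\tau\equiv\int_0^\tau J\,dt=2E\ln\frac{\Pi_y(\tau,\zeta_\tau)}{\Pi_y(0,0)}\le2\ln2\,[H_2(p)-H_2(D')]<A^2R.\tag{B2}$$
The first inequality holds because $D'\le\Pi_y\le1-D'$, so that the entropy of $y$ given $\zeta_\tau$ is at least $H_2(D')$.

**2. The code and its encoder.** Choose times $0=t_0<\dots<t_K=\tau$, and set
$$c_l=\sqrt{t_l-t_{l-1}},\qquad\rho_l=\frac R{I_\tau}\int_{t_{l-1}}^{t_l}J\,dt .$$
The times can be chosen to make either all $c_l$ or all $\rho_l$ equal. In both cases $Kc_l^2$ and $K\rho_l$ lie between positive constants independent of $K$.

Start from $z_0^\mu=0$. For $l=1,\dots,K$, train block $l$ by Lemma 1 with
$$\Omega=(y,z_{l-1}),\qquad w_l=\frac{c_l\,b_y(t_{l-1},z_{l-1})}{A\sqrt{\rho_l}},$$
and put $z_l^\mu=z_{l-1}^\mu+c_l\bar g(u_l^\mu)$. The row variables are bounded and independent of the inputs of block $l$. The decoder outputs $\operatorname{sgn}(z_K^\mu-\theta_0)$, which has the form (2). The total cost is $O(MN)$.

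We must check the hypothesis $Ew_l^2\le1$ and evaluate the distortion. From now on $(y,z_l)$ denotes the limiting law as $M\to\infty$.

**3. Comparison with the target process.** Suppose that $Ew_j^2\le1$ for all $j\le l$. The $w_j$ are bounded uniformly in $K$. By (A2), the increments $\Delta_j=z_j-z_{j-1}$ satisfy $|\Delta_j|=O(K^{-1/2})$ and
$$E[\Delta_j\,|\,y,z_{j-1}]=c_j^2\,b_y(t_{j-1},z_{j-1})+O(K^{-3/2}),\qquad
E[\Delta_j^2\,|\,y,z_{j-1}]=c_j^2+O(K^{-3/2}).\tag{B3}$$

Let $\varphi_y(z)$ be bounded, with four bounded derivatives. For $t\le t_l$, define
$$F_y(t,z)=\frac{E\big[\varphi_y(z+B_{t_l-t})\,\Pi_y(t_l,z+B_{t_l-t})\big]}{\Pi_y(t,z)}.$$
This function solves
$$\partial_tF_y+b_y\partial_zF_y+\tfrac12\partial_z^2F_y=0,\qquad F_y(t_l,\cdot)=\varphi_y.$$
Its derivatives $\partial_t^i\partial_z^jF_y$ with $2i+j\le4$ are bounded uniformly in $t_l\le\tau$. Taylor's formula and (B3) give
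$$EF_y(t_j,z_j)-EF_y(t_{j-1},z_{j-1})=O(K^{-3/2}).$$
Since $EF_y(0,0)=E\varphi_y(\zeta_{t_l})$, summing over $j$ yields
$$E\varphi_y(z_l)=E\varphi_y(\zeta_{t_l})+O(K^{-1/2}).\tag{B4}$$
The constant depends on the bounds for $\varphi_y$, but not on $l$ or $K$.

Apply (B4) with $\varphi_y=b_y(t_l,\cdot)^2$. For $l<K$ it gives
$$Ew_{l+1}^2=\frac{I_\tau}{A^2R}\cdot\frac{(t_{l+1}-t_l)\,[J(t_l)+O(K^{-1/2})]}{\int_{t_l}^{t_{l+1}}J\,dt}.$$
The second factor tends to $1$ uniformly in $l$, and the first is less than $1$ by (B2). For large $K$, induction from $l=0$ therefore shows that $Ew_l^2\le1$ for every block.

Finally, (B4) at $l=K$ shows that $(y,z_K)$ converges weakly to $(y,\zeta_\tau)$ as $K\to\infty$. The event in (B1) is closed, so $\Pr[y(z_K-\theta_0)\le0]<D$ for large $K$. For the same reason, this probability bounds the upper limit of the distortion as $M\to\infty$, almost surely. ∎

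## APPENDIX C: CORRECTION OF THE REMAINING ERRORS

The following argument, a linear program followed by discrepancy rounding, parallels the correction step in Section 3 of [10].

**Lemma 2.** *For each $\rho\in(0,1)$ there are $k,\delta>0$ with the following property. Let $X$ be an $M\times n$ matrix of independent uniform signs with $n/M\to\rho$, and let $\mathcal E$ be a set of at most $\delta M$ rows. With probability tending to one, a randomized polynomial-time algorithm finds $\boldsymbol s\in\{-1,1\}^n$ such that $|(X\boldsymbol s)_\mu|>k\sqrt n$ exactly when $\mu\in\mathcal E$.*

*Proof.* We first show that, for some $c=c(\rho)>0$ and with probability tending to one,
$$\|\boldsymbol\lambda\|_1+n^{-1/2}\|X^{\mathsf T}\boldsymbol\lambda\|_1\ge c\sqrt n\qquad\text{for all unit vectors }\boldsymbol\lambda\in\mathbb R^M.\tag{C1}$$

Fix a unit vector $\boldsymbol\lambda$. By the Paley–Zygmund inequality, each of the independent entries of $X^{\mathsf T}\boldsymbol\lambda$ has modulus at least $1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|X^{\mathsf T}\boldsymbol\lambda\|_1\ge n/16$ except with probability $e^{-n/128}$.

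With probability tending to one, $\|X\|\le C\sqrt n$ for some $C=C(\rho)$. On this event, $\boldsymbol\lambda\mapsto\|X^{\mathsf T}\boldsymbol\lambda\|_1$ is $Cn$-Lipschitz. For small $\epsilon$, the unit vectors with at most $\epsilon n$ nonzero entries have a $1/(64C)$-net with at most $e^{n/256}$ points. The lower bound $n/16$ then holds on the whole net with probability tending to one.

Now let $\boldsymbol\lambda$ be a unit vector with $\|\boldsymbol\lambda\|_1\le c\sqrt n$. Keeping its $\lfloor\epsilon n\rfloor$ largest entries and renormalizing moves it by at most $2c/\sqrt\epsilon$. For small $c\le1/32$ this is below $1/(64C)$, so $\|X^{\mathsf T}\boldsymbol\lambda\|_1\ge n/32$. This proves (C1).

The left side of (C1) is the support function of the convex set $n^{-1/2}X[-1,1]^n+[-1,1]^M$. This set therefore contains the ball of radius $c\sqrt n$. Whenever $2k\sqrt{\delta M}\le c\sqrt n$, linear programming finds $\boldsymbol\sigma\in[-1,1]^n$ with
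$$\|n^{-1/2}X\boldsymbol\sigma-2k\boldsymbol 1_{\mathcal E}\|_\infty\le2.\tag{C2}$$

To round $\boldsymbol\sigma$ we use the partial coloring lemma of Lovett and Meka [20]. Its input is a point of $[-1,1]^{n'}$, vectors $\boldsymbol v_\mu$, and numbers $t_\mu\ge0$ with $\sum_\mu e^{-t_\mu^2/16}\le n'/16$. In polynomial time and with probability at least $0.1$, it finds another point of the cube with at least half its coordinates within $1/n$ of $\pm1$. The scalar product with each $\boldsymbol v_\mu$ changes by at most $t_\mu\|\boldsymbol v_\mu\|_2$. Success can be checked, so repetition makes failure negligible.

Apply this lemma repeatedly to the $n'$ unfinished coordinates, using the restricted rows of $X$ and $t_\mu=4\sqrt{\ln(16M/n')}$. Then round every coordinate to the nearest sign. Each entry of $X\boldsymbol\sigma$ changes by at most
$$1+\sum_{j\ge0}4\sqrt{2^{-j}n\,\ln(2^{j+4}M/n)}\le C'\sqrt n,$$
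where $C'$ depends only on $\rho$.

Choose $k=C'+3$, and then $\delta<c^2\rho/(4k^2)$. By (C2), the entries of $n^{-1/2}X\boldsymbol s$ are at least $k+1$ on $\mathcal E$, and at most $k-1$ in modulus elsewhere. ∎
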